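# Stable Footprints: An Inverse-Ackermann Law for Sparse Representations of Piecewise Polynomial Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wavelet basis represents a piecewise polynomial signal of length $N$ with well-behaved coefficients, but it spends about $\log N$ of them on each discontinuity. Wavelet footprints spend a bounded number, but their coefficients can be much larger than the signal. We show that no dictionary of $O(N)$ unit-norm atoms avoids both defects, and we determine how close one can come. Call a representation stable if the norm of its coefficients is at most a fixed multiple $\kappa\ge1$ of the norm of the signal. Fix the degree $D$, the number $K\ge2$ of discontinuities, and a redundancy $\rho\ge 11(D+1)$. Over all dictionaries with at most $\rho N$ atoms, the least number of terms that guarantees an exact stable representation is

$$2(K-1)(D+1)\,\alpha(N)+O(1),$$

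where $\alpha$ is the inverse Ackermann function. For a single polynomial pulse represented with $2\ell(D+1)$ terms, $\ell\ge2$ fixed, we also find the smallest dictionary size up to constant factors, at every level of stability and every relative error up to $1/2$. The upper bounds adapt a classical construction for range queries. The contribution is the converse, which allows arbitrary atoms, real coefficients, and any selection rule.

**Index Terms**—Footprints, lower bounds, matching pursuit, nonlinear approximation, overcomplete dictionaries, stability.

## I. INTRODUCTION

A dictionary for a class of signals is useful when it meets three demands. It should be small, so that it can be stored and searched. It should represent each signal with few atoms. Finally, the representation should not depend on the cancellation of large terms, since small relative errors in the coefficients would then destroy it.

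For piecewise polynomial signals of length $N$, an orthonormal wavelet basis meets the first and third demands. It misses the second by a factor of $\log N$, because a discontinuity is visible at every scale. Dragotti and Vetterli [1] removed this factor by collecting the wavelet coefficients of a discontinuity into vectors called footprints. For polynomials of degree $D$, their dictionary has $(D+1)N$ footprints, and each discontinuity uses $D+1$ of them. However, footprints at nearby locations are almost parallel. For this reason, [1] proves that matching pursuit [2] terminates only for well separated discontinuities, and it treats the other cases by adapting the depth of the transform to the signal.

In this paper, we ask whether this difficulty belongs to footprints or to the signals themselves. Is there any dictionary of $O(N)$ atoms that represents these signals stably with a bounded number of atoms per discontinuity? The answer is no, and the margin is extremely small. The factor $\log N$ of wavelets can be lowered to the inverse Ackermann function $\alpha(N)$, and no further. For a fixed degree and a fixed number of discontinuities, we determine the optimal number of terms up to an additive constant.

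The closest earlier results concern range queries. Yao [3] and Alon and Schieber [4] determined how many partial sums of an array must be stored if every interval sum is to be assembled from a few of them without subtraction; see also [5]. Their answer involves the inverse Ackermann hierarchy, and our upper bounds use their construction. Similar lower bounds hold for paths in spanners of points on a line [6] and for the wires of bounded-depth circuits [7]. These converses do not apply to dictionaries, where an atom is an arbitrary vector and coefficients have either sign. In fact, once subtraction is allowed, two step functions give any interval. We show that a bound on the coefficients restores the tradeoff.

Coefficient bounds have been used for dynamic range searching [8], and a lower Riesz bound has been used to limit dictionary approximation rates [9]. In approximation theory, lower bounds are known for arbitrary orthonormal systems [10] and for dictionaries searched to polynomial depth [11]. The latter rest on counting, which cannot separate stable representations from the unstable footprint representation. Our proof instead removes atoms from the representations in rounds. It borrows random sampling from Katz and Trevisan [12], the pattern of eliminating probes one round at a time from data structure lower bounds such as [13], and the sunflower lemma [14].

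The paper is organized as follows. Section II defines stable representations and states the two theorems. Section III constructs the dictionaries. Section IV proves the converses, starting with an outline for piecewise constant signals. Section V gives consequences for pursuit algorithms and range sums, and Section VI concludes. The longer proofs are in the appendices.

## II. SIZE, SPARSITY, AND STABILITY

Signals are real vectors indexed by $0,\dots,N-1$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and we set $r=D+1$. A *pulse* is a signal that equals a polynomial of degree at most $D$ on an interval and is zero elsewhere. The class $\mathcal P_{K,D}$ consists of the signals with at most $K$ discontinuities, that is, with at most $K+1$ polynomial pieces of degree at most $D$. A *dictionary* is a matrix $\Phi$ with $P$ unit-norm columns, called atoms.

*Definition 1:* Let $\kappa\ge1$ and $0\le\varepsilon\le1/2$. We call $\Phi$ an $(m,\kappa,\varepsilon)$-*dictionary* for a class if, for every $x$ in the class, some vector $c$ with at most $m$ nonzero entries satisfies

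$$\|x-\Phi c\|\le\varepsilon\|x\|,\qquad \|c\|\le\kappa\|x\|. \tag{1}$$

Nothing is assumed about the way $c$ depends on $x$. We put $N_\varepsilon=\min\{N,1/\varepsilon\}$, so that $N_0=N$.

Consider, for example, the full-depth Haar footprints of [1]. They are normalized steps with their means removed. A unit impulse at $N/2$ needs only two of them and the constant vector, but the two footprint coefficients have size about $\sqrt N/2$. Thus, $\kappa$ grows with $N$.

We write $f^{(t)}$ for the $t$-fold iterate of $f$. For integers $t\ge0$, define

$$A_1(t)=2^t,\qquad A_{\ell+1}(t)=A_\ell^{(t)}(1),$$

$$\lambda_\ell(x)=\min\{t\ge0:A_\ell(t)\ge x\},\qquad \alpha(x)=\min\{\ell\ge1:A_\ell(3)\ge x\}.$$

Then $\lambda_1=\lceil\log_2\rceil$ and $\lambda_2=\log^*$. The function $\alpha$ is unbounded, but it is at most $4$ for any signal length met in practice.

*Theorem 1:* Fix $D\ge0$.

(a) For every $N$, there is a dictionary of at most $11(D+1)N$ atoms with the following property. For every $K\ge1$, each signal in $\mathcal P_{K,D}$ is an exact combination of at most

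$$2(K-1)(D+1)\,\alpha(N)+2K(D+1)$$

mutually orthogonal atoms.

(b) Fix $K\ge2$, $\rho$, and $\kappa$. There is a constant $C=C(K,D,\rho,\kappa)$ such that every $(m,\kappa,\varepsilon)$-dictionary for $\mathcal P_{K,D}$ with at most $\rho N$ atoms satisfies

$$m\ge 2(K-1)(D+1)\,\alpha(N_\varepsilon)-C.$$

One can also fix the number of terms and ask how large the dictionary must be.

*Theorem 2:* Fix $D\ge0$ and $\ell\ge2$, and let $m$ be $2\ell(D+1)$ or $2\ell(D+1)+1$. The least size of an $(m,\kappa,\varepsilon)$-dictionary for pulses is

$$\Theta\big(N\max\{1,\ \lambda_\ell(N_\varepsilon)-\lambda_\ell(\kappa)\}\big),$$

with constants that depend only on $\ell$ and $D$.

For $D=0$, Theorem 2 covers every $m\ge4$. Table I compares some of the possibilities.

**TABLE I. Exact representation of constant pulses**

| Dictionary | Size | Terms | $\kappa$ |
|---|---|---|---|
| Haar basis | $N$ | $\le 2\log_2N+1$ | $1$ |
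| Full-depth Haar footprints and the constant | $N$ | $3$ | $\Theta(\sqrt N)$ |
| Theorem 2, $\ell=2$ | $\Theta(N\log^*N)$ | $4$ | $1$ |
| Theorem 1(a) | $\le 11N$ | $\le2\alpha(N)+2$ | $1$ |

We will use a few elementary facts. The function $A_\ell(t)$ is nondecreasing in both arguments and is at least $2^t$. The definition gives

$$A_\ell^{(t)}(x)\le A_{\ell+1}\big(t+\lambda_{\ell+1}(x)\big)\le A_{\ell+1}(t+x). \tag{2}$$

Since $A_j(2)=4$, we have $A_{j+1}(3)=A_j(4)\ge2A_j(3)$, and therefore

$$A_{j+2}(3)=A_j\big(A_{j+1}(3)\big)\ge A_j(2^j). \tag{3}$$

Finally, for $\ell\ge2$, we have $\lambda_\ell(2^x)\le\lambda_\ell(x)+1$. Hence, replacing $x$ by a fixed polynomial in $x$ raises $\lambda_\ell(x)$ by at most a constant.

## III. INTERVAL DICTIONARIES

### A. Preliminaries

*Lemma 1:* Let $I\subset I'$ be intervals of integers, and let $p$ have degree at most $\min\{D,|I|-1\}$. There is a constant $c_D\ge1$, depending only on $D$, such that

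$$\max_{I'}|p|\le c_D\,(|I'|/|I|)^D\,|I|^{-1/2}\,\|p\mathbf 1_I\|.$$

*Proof:* Put $e=\min\{r,|I|\}$ and $g=\lfloor |I|/e\rfloor\ge|I|/(2r)$. The interval $I$ contains $g$ disjoint arithmetic progressions with $e$ terms and step $g$. On one of them, $|p|\le\|p\mathbf 1_I\|/\sqrt g$. Lagrange interpolation on that progression bounds $|p|$ on $I'$ by $e(|I'|/g)^D\|p\mathbf 1_I\|/\sqrt g$. $\square$

The next lemma is the construction of [3] and [4]. We include the proof because we need a truncated version.

*Lemma 2:* Consider a row of $\nu$ cells.

(a) For $\ell\ge1$, there is a family of at most $2\ell\nu\lambda_\ell(\nu)$ intervals such that every interval is a disjoint union of at most $2\ell$ sets, each a member of the family or a single cell.

(b) For $\ell\ge2$ and $t\ge0$, there are a partition into blocks of at most $A_\ell(t)$ cells and a family of at most $2\ell\nu\max\{0,\lambda_\ell(\nu)-t\}$ intervals such that every interval not contained in a block is a disjoint union of at most $2\ell$ members.

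*Proof:* For $\ell=1$, halve the row, take the suffixes of the left half and the prefixes of the right half, and repeat in each half.

Let $\ell\ge2$. If $\nu\le A_\ell(t)$, stop. Otherwise, cut the row into blocks of $\lambda_{\ell-1}(\nu)$ cells, the last possibly shorter. Take all prefixes and suffixes of the blocks. Add the family of part (a) for $\ell-1$, with the full blocks as cells. This uses at most $2\nu+2(\ell-1)\nu$ intervals.

An interval that meets two blocks consists of a suffix, a run of full blocks, and a prefix, so it needs at most $2\ell$ members. Now repeat inside each block. Each repetition lowers $\lambda_\ell$ of the block length by at least one. This proves (b), and $t=0$ gives (a). $\square$

To turn a family of intervals into a dictionary, we take an orthonormal basis of the pulses on each interval. This gives at most $r$ atoms per interval. Atoms on disjoint intervals are orthogonal.

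### B. Dictionaries of Linear Size

*Proof of Theorem 1(a):* Let $\ell=\alpha(N)$, so that $\lambda_\ell(N)\le3$. Cut the samples into blocks of length $\ell$. Take the $N$ single samples, the prefixes and suffixes of the blocks, and the prefixes and suffixes of the whole signal. Add the family of Lemma 2(a) on the full blocks, which has at most $6N$ members. The total is at most $11N$.

Every interval is a disjoint union of at most $2\ell+2$ members. The first and last pieces of a signal need one member each, and there are at most $K-1$ other pieces. $\square$

### C. Dictionaries With a Fixed Number of Terms

*Proof of the upper bound in Theorem 2:* Let $t\ge0$ be the largest integer with $\sqrt2\,c_DA_\ell(t)^{D+1/2}\le\kappa$, or let $t=0$ if there is none. Then $t\ge\lambda_\ell(\kappa)-O(1)$.

On a row of $\nu$ equal cells, use Lemma 2(b) and add the prefixes of its blocks. Consider a pulse $x$ on an interval $I$ of cells. If $I$ is not inside a block, or if $t=0$, then $x$ has an orthogonal expansion with at most $2\ell r$ terms. Otherwise, write $x=p\mathbf 1_I$ with $p$ as in Lemma 1. Then $x$ is the difference of the restrictions of $p$ to two prefixes of the block. Each has norm at most $c_DA_\ell(t)^{D+1/2}\|x\|$, so $\|c\|\le\kappa\|x\|$. Taking the samples as cells settles the case $N_\varepsilon=N$.

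If $N_\varepsilon<N$, put $\Lambda=\lceil4c_D^2/\varepsilon^2\rceil$. For each $j\ge0$, form cells of $2^j$ samples. Apply the construction to windows of $2\Lambda$ cells that start at multiples of $\Lambda$, truncated at the end of the signal. Over all $j$, the windows contain at most $4N$ cells. Since $\lambda_\ell(2\Lambda)\le\lambda_\ell(1/\varepsilon)+O(1)$, the size is as claimed.

Given a pulse $x$ on $I$, take the least $j$ with $|I|\le\Lambda2^j$ and discard the incomplete cells at the two ends. Nothing is lost if $j=0$. Otherwise, fewer than $4|I|/\Lambda$ samples are lost, and their energy is at most $\varepsilon^2\|x\|^2$ by Lemma 1. The remaining pulse lies in one window. $\square$

## IV. ELIMINATING ATOMS ACROSS SCALES

### A. Piecewise Constant Signals

We first describe the argument informally for $D=0$. A pulse is the difference of two steps. If we work modulo a subspace of small dimension, its atoms can be divided between its two ends. Hence, a typical step is represented, modulo that subspace, by about $m/2$ atoms. Longer pulses allow a smaller subspace but give larger coefficients.

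Now fix a step and compare its representations at many widely separated scales. Stability prevents them from being equal, because a very small subspace cannot come close to most steps, and so the coefficients must grow. If the representations use different atoms, adding a few random atoms to the subspace is likely to shorten one of them. If they use the same atoms, their difference is a linear relation, which again removes an atom.

Each removal uses up a long sequence of scales, so it iterates the function that describes the growth of the coefficients. Repeated iteration produces the functions $A_\ell$. Since the number of atoms cannot become negative, the scales must run out first.

### B. Piecewise Polynomial Signals

We now give the proof for all degrees. In place of (1), we use only the weaker conditions

$$\|x-\Phi c\|\le\varepsilon\|x\|_1,\qquad\|c\|\le m\kappa\|x\|_1. \tag{4}$$

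We assume that $m\ge r$, that $N$ is a power of two, and that the atoms have norm at most one. Section IV-D reduces the theorems to this case. In this section, $\rho=P/N$.

For a position $a$, let $T_a$ be the $N\times r$ matrix whose columns are the truncated powers $(n-a)^d\mathbf 1_{n\ge a}$, $0\le d\le D$. For a subspace $W$, let $\|z\|_W$ be the distance from $z$ to $W$. For a matrix $Y$, put $\|Y\|_W=\max_{\|v\|=1}\|Yv\|_W$. We call $a$ *$R$-exposed* by $W$ if $\|T_av\|_W\le R$ for some unit vector $v$.

*Lemma 3:* For $R\ge1$, at most $C_DR^2(\dim W+1)$ positions are $R$-exposed by $W$, where $C_D\ge1$ depends only on $D$.

*Proof:* See Appendix A. $\square$

In particular, if $a$ is uniform, $\dim W\le N/B$, and $B\le N$, then

$$\Pr[a\text{ is }R\text{-exposed by }W]\le2C_DR^2/B. \tag{5}$$

Let $\Gamma$ be the least integer not below any of $20$, $m+1$, $K$, $\kappa$, $\rho$, and $C_D$. Put

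$$\gamma=500m^4,\qquad B_0=2^{2^\Gamma},\qquad J=J(B)=B^{18m^2}.$$

From now on, $B\ge B_0$ is an integer. These choices give

$$B_0\ge\Gamma^{\Gamma^2+3},\qquad J^{27m^2}\le B^\gamma,\qquad5B^\gamma\le2^B, \tag{6}$$

which we use to absorb constants.

A *sample* $\Xi$ contains each atom independently with probability $B^{-4}$. Its expected size is at most $NB^{-3}$.

*Lemma 4:* Let $S_1,\dots,S_J$ be sets of at most $m$ atoms, with mean size $s$. With probability at least $1-J^{-2}$, there are $r+1$ indices whose sets agree outside $\Xi$ and have a common size of at most $s+B^{-3}$.

*Proof:* See Appendix B. $\square$

*Definition 2:* A set $S$ of atoms *carries* a vector or matrix $Y$ with bound $R$, modulo $W$ and at precision $B$, if some $X$ whose nonzero rows lie in $S$ satisfies

$$\|X\|\le R,\qquad\|Y-\Phi X\|_W\le1/B.$$

This property survives if we enlarge $W$, or if we delete from $S$ atoms that lie in $W$.

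*Definition 3:* A *source of order* $q$ is a random pair $\omega=(y,a)$ on a finite probability space such that:

- $a$ is uniform on $\{0,\dots,N-1\}$, and $\|y\|_1\le q$;
- for some $a_0\le\dots\le a_q=a$, the signal $y$ is a polynomial of degree at most $D$ on each $[a_{i-1},a_i)$ and is zero elsewhere.

The source $\omega^*$ is drawn from $\omega$ with probability $1/2$. Otherwise, it equals $(0,b)$ with $b$ uniform. Its probability space is the disjoint union of the two spaces.

*Definition 4:* A *$(\sigma,B)$-scheme* for a source consists of a fixed subspace $W$ and a set of atoms $S$ that depends on the outcome, with

$$\dim W\le N/B,\qquad|S|\le m,\qquad\mathbb E|S|\le\sigma+1/B.$$

We use two statements. In both, carrying is modulo $W$ and at precision $B$.

- $\mathsf{Sig}(q,\sigma,\beta,B)$: every source of order $q$ has a $(\sigma,B)$-scheme in which, with probability at least $1-1/B$, the set $S$ carries $y$ with bound $\beta$.
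- $\mathsf{Jump}(\omega,\sigma,\beta,R,B)$: the source $\omega$ has a $(\sigma,B)$-scheme in which, with probability at least $1-1/B$, the set $S$ carries both $y$ with bound $\beta$ and $T_a$ with bound $R$.

Both statements remain true when $B$ is decreased or a bound is increased. If (4) holds on $\mathcal P_{q+1,D}$, or on pulses when $q=1$, then the choice $W=\{0\}$ gives

$$\mathsf{Sig}(q,m,qm\kappa,B)\quad\text{whenever }B\le N_\varepsilon/q. \tag{7}$$

### C. Separation and Elimination

The first step divides the atoms between the two ends of the last piece.

*Lemma 5 (Separation):* Let $q\ge1$, $\beta\le B_0$, and $B^\gamma\le N$. If $\mathsf{Sig}(q,\sigma,\beta,B^\gamma)$ holds, then $\mathsf{Jump}(\omega^*,\sigma/2,\beta,B^\gamma,B)$ holds for every source $\omega$ of order $q-1$.

*Proof:* See Appendix C. $\square$

A *ladder* of length $L$ is a sequence of integer pairs $(B_j,R_j)$, $1\le j\le L$, with $B_0\le B_j\le R_j\le N$ and $B_{j+1}=R_j^4$. The second step exchanges a ladder for $r$ atoms.

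*Lemma 6 (Elimination):* Let $\beta\le B_0$. Suppose that $\mathsf{Jump}(\omega,\sigma,\beta,R_j,B_j)$ holds along a ladder of length $J(B)$ with $B_1\ge B^\gamma$. Then

$$\mathsf{Jump}\big(\omega,\ \sigma-r,\ (m+1)\beta,\ R_J^4,\ B\big).$$

*Proof:* See Appendix D. $\square$

The bound on the coefficients of $y$ grows only by the factor $m+1$, whatever the ladder. This will allow us to treat the pieces of a signal one after another. For Theorem 2, we also need a last step that loses only a constant factor in the size of the dictionary.

*Lemma 7:* If $\mathsf{Jump}(\omega,r+\tfrac12,\beta,R_j,B_j)$ holds along a ladder of length $L$, then $L\le32rC_D\rho$.

*Proof:* See Appendix E. $\square$

To iterate Lemma 6, put $G_0(B)=B^\gamma$. Given $G_i$, define

$$B_1=B^\gamma,\qquad R_j=G_i(B_j),\qquad B_{j+1}=R_j^4,\qquad G_{i+1}(B)=B_{J(B)+1}. \tag{8}$$

*Proposition 1:* Let $q\ge1$, $(m+1)^i\beta\le B_0$, and $G_i(B)\le N$. If $\mathsf{Sig}(q,\sigma,\beta,G_i(B))$ holds, then every source $\omega$ of order $q-1$ satisfies

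$$\mathsf{Jump}\big(\omega^*,\ \sigma/2-ir,\ (m+1)^i\beta,\ G_i(B),\ B\big).$$

Moreover, $G_i(B)\le A_i^{(3)}(B)$ for all $i\ge1$ and $B\ge B_0$.

*Proof:* The case $i=0$ is Lemma 5. To pass from $i$ to $i+1$, note that $G_i(B_j)\le G_{i+1}(B)$ for $j\le J$ in (8). Apply the induction hypothesis at each $B_j$, and then apply Lemma 6.

For the growth bound, $G_1(B)=B^{\gamma(4\gamma)^J}$, so $\log_2\log_2G_1(B)\le3JB\le2^B$. If the bound holds for some $i\ge1$, then $B_{j+1}\le A_i^{(4)}(B_j)$ in (8). By (2) and (6),

$$G_{i+1}(B)\le A_i^{(4J)}(B^\gamma)\le A_{i+1}(4J+B^\gamma)\le A_{i+1}(2^B)\le A_{i+1}^{(3)}(B).\qquad\square$$

### D. Proofs of the Lower Bounds

Increasing $m$ only weakens the hypothesis. We may therefore take $m\ge r$ in Theorem 1(b), at the cost of changing $C$, and $m=2\ell r+1$ in Theorem 2. Next, restrict all atoms to the first $N'$ samples, where $N'$ is the largest power of two not above $N$. The signals of Definition 3, extended by zeros, belong to the original class, so (7) holds for the restricted atoms. This at most doubles $\rho$ and at most halves $N_\varepsilon$.

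*Proof of Theorem 1(b):* Put $q=K-1$ and $\ell=\lfloor m/(2qr)\rfloor+1$. Then $\ell\le m$. Let $E=A_\ell^{(4)}$, so that $G_\ell(2B)\le E(B)$.

Apply Proposition 1 with $i=\ell$ at precision $2B$. Then condition on the half of $\omega^*$ that is drawn from $\omega$. Conditioning at most doubles the expected size and the probability of failure. For $1\le k\le q$, we obtain

$$\mathsf{Sig}(k,\sigma,\beta,E(B))\ \Longrightarrow\ \mathsf{Sig}\big(k-1,\ \sigma-2\ell r,\ (m+1)^\ell\beta,\ B\big), \tag{9}$$

provided that $E(B)\le N$ and $(m+1)^\ell\beta\le B_0$.

Suppose that $E^{(q)}(B_0)\le N_\varepsilon/q$. Start from (7) and apply (9) $q$ times. This is allowed because $qm\kappa(m+1)^{q\ell}\le B_0$ by (6). We reach a scheme with

$$\mathbb E|S|\le m-2q\ell r+1/B_0<0,$$

which is impossible. Hence, for the original signal length, (2) gives

$$N_\varepsilon\le2qA_\ell^{(4q)}(B_0)\le A_\ell^{(4q+3)}(\Gamma)\le A_{\ell+1}(5\Gamma).$$

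Since $m<2qr\ell$, we have $5\Gamma\le2^{\ell+C_1}$ for an integer $C_1\ge1$ that depends only on $K,D,\rho,\kappa$. By (3), $\alpha(N_\varepsilon)\le\ell+C_1+2$. Together with $m\ge2qr(\ell-1)$, this proves the claim. $\square$

*Proof of the lower bound in Theorem 2:* Take $K=2$, and let $\omega=(0,a)$ with $a$ uniform. Put $L=\lfloor32rC_D\rho\rfloor+1$ and

$$B_1=B_0,\qquad R_j=G_{\ell-1}(B_j),\qquad B_{j+1}=R_j^4\le A_{\ell-1}^{(4)}(B_j).$$

Suppose that $B_{L+1}\le N_\varepsilon$. Since $m/2-(\ell-1)r=r+\frac12$, Proposition 1 and (7) give the hypothesis of Lemma 7 for $\omega^*$. This contradicts the choice of $L$.

For the original length, it follows that $N_\varepsilon\le2B_{L+1}\le A_{\ell-1}^{(4L+3)}(\Gamma)$. By (2),

$$\lambda_\ell(N_\varepsilon)\le4L+3+\lambda_\ell(\Gamma)\le\lambda_\ell(\kappa)+O(1+P/N),$$

with a constant that depends only on $\ell$ and $D$. Finally, each of the $N$ unit impulses is within $1/2$ of the span of the atoms. Summing the squared norms of their projections gives $P\ge3N/4$. The two inequalities prove the theorem. $\square$

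## V. APPLICATIONS

For several standard methods, (4) holds automatically. Theorem 1(b), which was proved under (4), then applies without a separate stability assumption. Below, $K\ge2$, $D$, and $\rho$ are fixed, and $C$ does not depend on $N$ or $\varepsilon$.

### A. Matching Pursuit

Consider a pursuit that, at each iteration, subtracts from the residual its orthogonal projection on one of at most $\rho N$ prescribed subspaces. Suppose that these have dimension at most $e\le D+1$. The case $e=1$ includes matching pursuit, and $e=D+1$ includes the subspace pursuit of [1].

*Corollary 1:* If such a pursuit reaches relative error $\varepsilon$ within $t$ iterations for every signal in $\mathcal P_{K,D}$, then

$$te\ge2(K-1)(D+1)\,\alpha(N_\varepsilon)-C.$$

*Proof:* Take orthonormal bases of the subspaces as atoms. The squared norms of the subtracted components sum to at most $\|x\|^2$. Hence, the output has at most $te$ terms and satisfies $\|c\|\le\sqrt t\,\|x\|$. $\square$

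Theorem 2 of [1] gives termination in $K$ iterations for separated discontinuities. By Corollary 1, no dictionary of linear size gives termination in a bounded number of iterations once the separation is dropped.

### B. Basis Pursuit

Basis pursuit [15] selects an exact expansion of least $\ell_1$ norm.

*Corollary 2:* Suppose that a dictionary of at most $\rho N$ atoms contains the unit impulses or the Haar basis. Then, for some signal in $\mathcal P_{K,D}$, every basis pursuit solution has at least $2(K-1)(D+1)\alpha(N)-C$ nonzero terms.

*Proof:* The Haar coefficients of a unit impulse have $\ell_1$ norm at most $1+\sqrt2$. In either case, every solution therefore satisfies $\|c\|\le\|c\|_1\le(1+\sqrt2)\|x\|_1$. $\square$

This holds even if the dictionary also contains the footprints, so that an expansion of bounded length is available.

### C. Range Sums From Noisy Storage

Suppose that we store $P$ unit-norm linear functionals of an array, each with independent additive noise of unit variance. The sum over any interval $I$ is to be computed as a fixed linear combination of $m$ stored numbers. The answer must be exact without noise. Its noise variance must be at most $\kappa^2|I|$, that is, $\kappa^2$ times the variance of direct summation.

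This is Definition 1 for constant pulses with $\varepsilon=0$. For fixed $\kappa$ and fixed $m\ge4$, Theorem 2 shows that the least storage is $\Theta(N\lambda_{\lfloor m/2\rfloor}(N))$. Thus, under this stability requirement, subtraction and arbitrary real weights improve on the construction of [3] and [4] by at most a constant factor.

## VI. CONCLUSIONS

For piecewise polynomial signals with at least two discontinuities, linear size, bounded sparsity, and stability cannot all be achieved. With stability and a sufficiently large constant redundancy, each interior piece costs $2(D+1)\alpha(N)$ atoms, up to an additive constant. Polynomials on a fixed family of intervals attain this cost with orthogonal expansions. Since $\alpha$ grows so slowly, the obstruction is of little practical cost, but no choice of waveforms removes it.

Some cases remain open. Our lower bound treats $K$ as fixed and makes no claim when $K$ grows with $N$. Theorem 2 does not cover $m<4(D+1)$ or, when $D\ge1$, the values of $m$ between those stated.

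## APPENDIX A
### Proof of Lemma 3

Let $h=\lceil C'R^2\rceil\ge r$, with $C'=C'(D)$ chosen below. List the exposed positions in increasing order and keep every $h$th one. Divide the kept positions into consecutive groups of $r+1$, ignoring an incomplete last group.

Consider a group $a_0<\dots<a_r$, with unit vectors $v_i$ such that $\|T_{a_i}v_i\|_W\le R$. Let $p_i$ be the polynomial with coefficients $v_i$ about $a_i$. These $r+1$ polynomials are dependent, so $\sum_i\theta_ip_i=0$ with $\max_i|\theta_i|=1$. The signal

$$g=\sum_i\theta_iT_{a_i}v_i$$

vanishes outside $[a_0,a_r)$ and satisfies $\|g\|_W\le(r+1)R$.

Take $i$ with $|\theta_i|=1$. Then $\theta_ip_i$ is the difference of $\sum_{j\le i}\theta_jp_j$ and $\sum_{j<i}\theta_jp_j$. Each of these polynomials is either zero or agrees with $g$ on one of $[a_i,a_i+h)$ and $[a_i-h,a_i)$. By Lemma 1,

$$\max_{0\le j\le D}|p_i(a_i+j)|\le2^{D+1}c_D\|g\|/\sqrt h.$$

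Since $v_i$ is a unit vector, the left side is at least a positive constant that depends only on $D$. For $C'$ large enough, we get $\|g\|\ge2(r+1)R$.

The vectors $g/\|g\|$ from different groups are orthonormal, and each is within $1/2$ of $W$. Summing the squared norms of their projections on $W$ shows that there are at most $\frac43\dim W$ groups. Hence, there are at most $h(r+1)(\frac43\dim W+1)$ exposed positions. $\square$

## APPENDIX B
### Proof of Lemma 4

If a random variable takes values in $[0,m]$, Markov's inequality shows that it is at most its mean plus $B^{-3}$ with probability at least

$$B^{-3}/(m+1). \tag{10}$$

Therefore, at least $JB^{-3}/(m+1)^2\ge JB^{-4}$ of the sets have a common size $k\le s+B^{-3}$.

Put $L=B^{4m+2}$. Since $JB^{-4}>m!\,L^{m+1}$, either one of these sets occurs $L$ times, or more than $m!\,L^m$ of them are distinct. The sunflower lemma [14] states that, among more than $k!(L-1)^k$ distinct sets of size $k$, there are $L$ whose pairwise intersections are all equal. In either case, we find $L$ indices whose sets consist of a common core and pairwise disjoint, possibly empty, petals.

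The petals are contained in $\Xi$ independently, each with probability at least $B^{-4m}$. Divide them into $r+1$ groups of at least $B^{4m+1}$. The probability that some group has no petal contained in $\Xi$ is at most $(r+1)e^{-B}\le J^{-2}$. Otherwise, choose one such petal from each group. $\square$

## APPENDIX C
### Proof of Lemma 5

*1) Adding a Piece:* Let $h$ be a power of two with $J^8\le h<2J^8$, and cut the samples into blocks of length $h$. Let $u$ be an outcome of $\omega$, with value $(y,a)$, and let $w$ be the block that contains $a$. Choose $b$ uniformly in the next block, in cyclic order. Then $b$ is uniform over all positions. Each of $u$ and $b$ determines $w$, and they are independent given $w$.

For $b>a$, let $T_{a,b}$ be $T_a$ with the rows $n\ge b$ set to zero. Then

$$T_{a,b}=T_a-T_bM, \tag{11}$$

where $M$ re-expands a polynomial about $b$. Since $b-a<2h$, we have $\|M^{-1}\|\le r(1+2h)^D\le J^{9r}$.

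Choose $\tau$ independently and uniformly in $\{1,\dots,J\}$. Put $v_\tau=(\tau,\tau^2,\dots,\tau^r)$, $\mu=J^{-11r}$, and

$$x=y+\mu T_{a,b}v_\tau\quad\text{if }b>a,\qquad x=0\quad\text{otherwise}.$$

The added pulse has $\ell_1$ norm at most $\mu r(2hJ)^r\le1/J$. Thus, $(x,b)$ is a source of order $q$. The hypothesis provides a subspace $W'$ and sets $S(u,b,\tau)$ at precision $B^\gamma$.

*2) Removing the Dependence on the Amplitudes:* Draw a sample $\Xi_1$, and let $W_1=W'+\operatorname{span}\Xi_1$. Call $(u,b)$ *good* if $b>a$, all $J$ sets $S(u,b,\tau)$ carry their signals, and these sets satisfy the conclusion of Lemma 4. Averaged over $\Xi_1$, the probability that $(u,b)$ is not good is at most

$$h/N+JB^{-\gamma}+J^{-2}\le3J^{-2}. \tag{12}$$

For a good pair, let $\tau_0,\dots,\tau_r$ be the indices from Lemma 4, and let $Z(u,b)=S(u,b,\tau_0)\setminus\Xi_1$. For other pairs, let $Z(u,b)$ be empty. For every $\Xi_1$,

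$$\mathbb E|Z|\le\sigma+2B^{-3}. \tag{13}$$

For a good pair, there are vectors $c_0,\dots,c_r$ supported on $Z$ such that

$$\|c_i\|\le\beta,\qquad\|y+\mu T_{a,b}v_{\tau_i}-\Phi c_i\|_{W_1}\le B^{-\gamma}.$$

In particular, $\|y-\Phi c_0\|_{W_1}\le1/J+B^{-\gamma}\le1/B$.

Let $V$ and $\Delta$ have columns $v_{\tau_i}-v_{\tau_0}$ and $c_i-c_0$, respectively, for $1\le i\le r$. The determinant of $V$ is a Vandermonde determinant and hence a nonzero integer. Therefore, $\|V^{-1}\|\le\|V\|^{r-1}\le J^{r^2}$. We also have

$$\|\Delta\|\le2\sqrt r\,\beta,\qquad\|\mu T_{a,b}V-\Phi\Delta\|_{W_1}\le2\sqrt r\,B^{-\gamma}.$$

Multiply on the right by $\mu^{-1}V^{-1}$ or by $\mu^{-1}V^{-1}M^{-1}$. In both cases, the coefficient matrix has norm at most $J^{22r^2}\beta\le B^\gamma$, and the error is at most $J^{22r^2}B^{-\gamma}\le1/B$.

Thus, modulo $W_1$ and at precision $B$, the set $Z$ carries $y$ with bound $\beta$. It also carries $T_{a,b}$ and $T_{a,b}M^{-1}$ with bound $B^\gamma$.

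*3) Dividing the Atoms:* With $\Xi_1$ fixed, define

$$F^-(u)=\{\phi:\Pr[\phi\in Z\mid u]\ge J^{-3}\},\qquad F^+(b)=\{\phi:\Pr[\phi\in Z\mid b]\ge J^{-3}\},$$

$$H_w=\{\phi:\Pr[\phi\in F^-(u)\mid w]\ge J^{-4}\}.$$

Since $|Z|\le m$, we have $|F^\pm|\le mJ^3$ and $|H_w|\le mJ^7$. Put $Z^\pm=(Z\cap F^\pm)\setminus H_w$. Conditional independence gives

$$\mathbb E\big|(F^-(u)\cap F^+(b))\setminus H_w\big|\le mJ^3\cdot J^{-4}=m/J.$$

Consequently,

$$\mathbb E|Z^-|+\mathbb E|Z^+|\le\mathbb E|Z|+m/J. \tag{14}$$

*4) Choosing Partners:* For each block $w$, draw independent copies $u_1,\dots,u_J$ and $b_1,\dots,b_J$ from the conditional laws given $w$. Draw a second independent sample $\Xi_2$. Let $W$ be spanned by $W_1$, $\Xi_2$, all the sets $H_w$, and the columns of all the matrices $T_{a(u_i)}$ and $T_{b_i}$. Then

$$\mathbb E\dim W\le NB^{-\gamma}+2NB^{-3}+(N/h)(mJ^7+2rJ)\le4NB^{-3}. \tag{15}$$

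Given $u$, look among the partners drawn for its block for an index $i$ such that:

1. $(u,b_i)$ is good;
2. $|Z^-(u,b_i)|\le\mathbb E[\,|Z^-|\mid u\,]+B^{-3}$;
3. $Z(u,b_i)\setminus F^-(u)\subset\Xi_2$.

If there is one, put $S(u)=Z^-(u,b_i)$. Otherwise, let $S(u)$ be empty. When the search succeeds, the atoms of $Z\setminus Z^-$ and the columns of $T_{b_i}$ lie in $W$. By (11), $S(u)$ then carries both $y$ and $T_a$ with the required bounds.

We now bound the probability of failure, averaged over all random choices. By (12), some partner violates condition 1 with probability at most $3/J$. By the definition of $F^-(u)$, the sets in condition 3 fail to be pairwise disjoint with probability at most $J^2\cdot mJ^{-3}=m/J$.

When these sets are disjoint, the events in condition 3 are independent given $u$, $\Xi_1$, and the partners. Each has probability at least $B^{-4m}$. Given $u$ and $\Xi_1$, the partners satisfy condition 2 independently, each with probability at least $B^{-4}$ by (10). Hence, the probability that the sets are disjoint but no index satisfies both conditions 2 and 3 is at most

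$$(1-B^{-4m-4})^J\le e^{-B}\le1/J.$$

The total probability of failure is at most $(m+4)/J\le B^{-3}$.

Define $S(b)$ in the same way, using $F^+$, $Z^+$, and the partners $u_i$. Since $T_b=(T_a-T_{a,b})M^{-1}$, a successful set carries $T_b$, and it trivially carries the zero signal. The same failure bound applies.

The sets $S(u)$ and $S(b)$ define $S$ on the space of $\omega^*$. By (13), (14), and condition 2, we have $\mathbb E|S|\le\sigma/2+1/B$ for every choice of the samples and partners. By (15) and Markov's inequality, some choice also gives $\dim W\le N/B$ and a failure probability of at most $1/B$. $\square$

## APPENDIX D
### Proof of Lemma 6

Let $(W_j,S_j)$ be the given schemes. Draw a sample $\Xi$, and put $W=W_1+\dots+W_J+\operatorname{span}\Xi$. Then $\mathbb E\dim W\le2NB^{-3}$. Call an outcome of $\omega$ *good* if:

1. every $S_j$ carries $y$ and $T_a$ as required;
2. for every $j\ge2$, the position $a$ is not $3\sqrt m\,R_{j-1}$-exposed by $W_j$;
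3. the sets $S_j$ satisfy the conclusion of Lemma 4.

By (5), each event excluded in condition 2 has probability at most $18mC_D/R_{j-1}^2\le1/B_1$. Averaged over $\Xi$, an outcome is therefore not good with probability at most $2J/B_1+J^{-2}\le3J^{-2}$. By Markov's inequality, we can fix $\Xi$ so that $\dim W\le N/B$ and this probability is at most $B^{-3}$.

Consider a good outcome. There are indices $j<j'$ such that $S_j$ and $S_{j'}$ have the same part $Z$ outside $\Xi$ and the same size

$$s\le\frac1J\sum_i|S_i|+B^{-3}. \tag{16}$$

Put $t=s-|Z|$ and $\delta=1/B_1$. Let $c$ and $X$ be the coefficients of $y$ and $T_a$ on $S_j$, and let $X'$ be those of $T_a$ on $S_{j'}$. A subscript $Z$ means that the rows outside $Z$ are set to zero. Then

$$\|y-\Phi c_Z\|_W,\quad\|T_a-\Phi X_Z\|_W,\quad\|T_a-\Phi X'_Z\|_W\ \le\ \delta. \tag{17}$$

We claim that at most $s-r$ atoms suffice. If $t\ge r$, take $S=Z$.

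Suppose that $t<r$. The matrix $X'$ has at most $t$ nonzero rows outside $Z$. Choose a subspace $V\subset\mathbb R^r$ of dimension $r-t$ on which these rows vanish. For a unit vector $v\in V$, condition 2 gives

$$\sqrt m\,\|X'_Zv\|=\sqrt m\,\|X'v\|\ge\|\Phi X'v\|\ge\|T_av\|_{W_{j'}}-1\ge2\sqrt m\,R_j.$$

Since $\|X_Z\|\le R_j$, it follows that $\|(X'_Z-X_Z)v\|\ge R_j$. Thus, $U=(X'_Z-X_Z)V$ is a subspace of $\mathbb R^Z$ of dimension $r-t$. By (17),

$$\|\Phi z\|_W\le2\delta\|z\|/R_j\qquad(z\in U). \tag{18}$$

In a basis matrix of $U$, choose a set $I$ of $r-t$ rows whose minor has the largest absolute value. By Cramer's rule, $U$ has a basis $\{z_i\}_{i\in I}$ that equals the identity on $I$ and has all entries in $[-1,1]$. The map $\Pi z=\sum_{i\in I}z[i]z_i$ takes values in $U$ and has norm at most $m$.

The coefficients $c_Z-\Pi c_Z$ and $X_Z-\Pi X_Z$ are supported on $S=Z\setminus I$, which has size $s-r$. Their norms are at most $(m+1)\beta$ and $(m+1)R_j\le R_J^4$. By (17), (18), and $\beta\le R_j$, their errors modulo $W$ are at most $(2m+1)\delta\le1/B$. This proves the claim.

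For outcomes that are not good, let $S$ be empty. Averaging (16) gives

$$\mathbb E|S|\le\sigma+1/B_1+B^{-3}-r+rB^{-3}\le\sigma-r+1/B.\qquad\square$$

## APPENDIX E
### Proof of Lemma 7

Let $W_j$ be the subspaces of the schemes, and let $W$ be their sum. The $B_j$ at least double at each step, so $\dim W\le2N/B_0$. Put $R_0=1$. Let $\mathcal A_j$ be the set of positions $a$ such that:

- at most $r$ atoms carry $T_a$ with bound $R_j$, modulo $W_j$ and at precision $B_j$;
- $a$ is neither $3\sqrt m\,R_{j-1}$-exposed by $W_j$ nor $1$-exposed by $W$.

By Markov's inequality, the $j$th scheme uses at most $r$ atoms with probability at least $1/(4r)-1/B_0$. Subtracting its failure probability and using (5), we get

$$\frac{|\mathcal A_j|}{N}\ge\frac1{4r}-\frac{2+18mC_D+4C_D}{B_0}\ge\frac1{8r}.$$

Let $a\in\mathcal A_j$, and let $X$ be its coefficient matrix. As in Appendix D, the absence of exposure gives $\|Xv\|\ge2R_{j-1}\|v\|$ for all $v$. Hence, $X$ has exactly $r$ nonzero rows, and they form an invertible matrix. Choose one of the corresponding atoms, $\phi_{a,j}$, and let $v_{a,j}$ be the vector that $X$ maps to its coordinate vector. Then

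$$\frac1{R_j}\le\|v_{a,j}\|\le\frac1{2R_{j-1}},\qquad\|T_av_{a,j}-\phi_{a,j}\|_W\le\frac{\|v_{a,j}\|}{B_0}. \tag{19}$$

For fixed $a$, these atoms are distinct. Indeed, suppose that $\phi_{a,j}=\phi_{a,j'}$ with $j<j'$. By (19), $\|v_{a,j'}\|\le\|v_{a,j}\|/2$. The nonzero vector $v=v_{a,j}-v_{a,j'}$ then satisfies $\|T_av\|_W\le3\|v\|/B_0$. This would make $a$ $1$-exposed by $W$.

Now select each atom independently with probability $1/L$, and add the selected atoms to $W$. By (19), $a$ becomes $1$-exposed if any $\phi_{a,j}$ is selected. If $a$ belongs to $k$ of the sets $\mathcal A_j$, this has probability $1-(1-1/L)^k\ge k/(2L)$. The expected number of exposed positions is therefore at least $N/(16r)$.

On the other hand, Lemma 3 and $N\ge B_0$ bound this expectation by

$$C_D\Big(\frac{2N}{B_0}+\frac PL+1\Big)\le\frac N{32r}+\frac{C_DP}{L}.$$

It follows that $L\le32rC_DP/N$. $\square$
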